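# Variational inequalities and quasi-nonexpansive mappings without demiclosedness: inertial subgradient extragradient algorithms with a second line search

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the problem of finding a solution of a monotone Lipschitz variational inequality that is also a fixed point of a quasi-nonexpansive mapping $T$ in a real Hilbert space, assuming that such a point exists. The inertial subgradient extragradient algorithms of Thong and Hieu require $I-T$ to be demiclosed at zero. We ask which shapes of $Fix(T)$ allow this hypothesis to be deleted, with no continuity assumed in its place. After a doubling line search on $T$ is added, both algorithms converge weakly to a solution whenever $Fix(T)$ has an interior point or is a closed hyperplane. No constraint qualification is needed. In separable spaces these two cases are the only ones, unless the solution set of the variational inequality lies in a line: for any other shape, no deterministic method based on evaluations of $T$ always converges weakly to a solution. Suppose that $Fix(T)$ contains a ball of known radius $r$, and that its center and a solution lie within a known distance $R\ge r$ of the starting point. Then $O(N)$ evaluations of $T$ give an error $O(R^2/(r\sqrt N))$. In infinite dimensions, for $r\le R/4$ and $N\ge R^2/r^2$, this order is optimal among deterministic methods, even for firmly nonexpansive $T$.

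**Keywords** Subgradient extragradient method · Inertial method · Quasi-nonexpansive mapping · Demiclosedness · Line search · Oracle complexity

**Mathematics Subject Classification (2010)** 47H09 · 47J20 · 47J25 · 65K15

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A:H\to H$ is monotone and $L$-Lipschitz continuous. We write
$$S=VI(C,A)=\{x^*\in C:\ \langle Ax^*,x-x^*\rangle\ge0\ \ \forall x\in C\}.$$
Given a quasi-nonexpansive mapping $T:H\to H$ with fixed point set $F=Fix(T)$, we study the problem
$$\text{find } x^*\in\Omega:=F\cap S,\tag{1}$$
under the assumption $\Omega\neq\emptyset$.

The extragradient method of Korpelevich [11] finds a point of $S$ with two projections onto $C$ per iteration. Censor, Gibali and Reich [5] replaced the second one by a projection onto a half-space. For nonexpansive $T$, problem (1) was solved by combining these steps with a Mann iteration [5, 13].

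Thong and Hieu [17] added the inertial term of Alvarez and Attouch [1] and an Armijo-type rule. Given $\gamma>0$ and $l,\mu\in(0,1)$, they compute
$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad y_n=P_C(w_n-\tau_nAw_n),\tag{2}$$
where $\tau_n$ is the largest number in $\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $\tau_n\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|$, and then
$$z_n=P_{D_n}(w_n-\tau_nAy_n),\qquad D_n=\{x:\langle w_n-\tau_nAw_n-y_n,x-y_n\rangle\le0\}.\tag{3}$$
Their two algorithms continue with
$$x_{n+1}=(1-\beta_n)w_n+\beta_nTz_n\qquad\text{or}\qquad x_{n+1}=(1-\beta_n)x_n+\beta_nTz_n.\tag{4}$$
They prove weak convergence when $I-T$ is demiclosed at zero, a hypothesis also made in [12, 18]. They also give a discontinuous quasi-nonexpansive mapping that violates it [17, Example 2]. On that mapping, (4) can converge to a point that is not a solution (see Section 4). This suggests the following question.

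*If $T$ is only known to be quasi-nonexpansive, for which fixed point sets and which variational inequalities can (1) still be solved?*

Let us recall the closest results known to us. Monotone hybrid projection methods replace demiclosedness by closedness of $T$ [16], which is still a continuity assumption and fails in the example just mentioned. Over-relaxed projection methods need no continuity. They find a point of $F\cap C$ in finitely many steps under a constraint qualification such as $C\cap\operatorname{int}F\ne\emptyset$ [4, 10].

A value $Tv\ne v$ separates $v$ from $F$, so the question is also related to optimization with a separation oracle. It is classical that finite algorithms in that model need an inner radius or arithmetic information about the set [8]. For convex minimization over a body with inner radius $r$ and outer radius $R$, a bound of order $R^4/(r^2\varepsilon^2)$ on the number of oracle calls is given in [6]. These results do not tell us when an infinite iteration can converge to a solution of (1).

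In this paper we answer the question for deterministic methods in separable spaces. A closed convex set is an admissible shape for $F$ exactly when it has an interior point, or it is a closed hyperplane, or $S$ lies in a line (Theorem 3.4). In the first two cases it suffices to add a line search on $T$ to the algorithms of [17] (Theorem 3.1). This works in every Hilbert space, and $S$ need not meet the interior of $F$. When $F$ contains a ball, we also obtain matching upper and lower bounds for the rate (Theorems 3.2 and 3.3).

Several tools are borrowed. Moving toward an interior point to obtain a deep cut goes back to Veinott [19]; see also [7]. Our update of that point is the perceptron rule [15]. The lower bound for the rate uses the resisting oracle of Nemirovsky and Yudin [14] with local smoothing as in [9]. The impossibility proof combines a resisting oracle with Cantor's back-and-forth construction.

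Section 2 collects the auxiliary facts. Section 3 contains the algorithms, their convergence and rate, and the classification. Section 4 gives examples, and Section 5 concludes.

## 2 Preliminaries

We denote weak convergence by $\rightharpoonup$ and the closed ball with center $x$ and radius $r$ by $B(x,r)$. Two sets are *congruent* if a surjective isometry of $H$ maps one onto the other. For standard facts of convex analysis we refer to [3].

**Definition 2.1** A mapping $T:H\to H$ with $F=Fix(T)\ne\emptyset$ is *quasi-nonexpansive* if $\|Tx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in F$. The mapping $I-T$ is *demiclosed at zero* if $v_n\rightharpoonup v$ and $v_n-Tv_n\to0$ imply $v\in F$.

The sets $F$ and $S$ are closed and convex. For $v\notin F$ we put
$$\nu(v)=\frac{v-Tv}{\|v-Tv\|}.$$

**Lemma 2.1** *Let $T$ be quasi-nonexpansive and $v\notin F$.*

(i) *$\langle\nu(v),v-p\rangle>0$ for all $p\in F$.*

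(ii) *If $B(p_0,r)\subset F$, then $\langle\nu(v),v-p_0\rangle\ge r$.*

(iii) *If $F$ is a closed hyperplane, then $\nu(v)=(v-P_Fv)/\|v-P_Fv\|$.*

*Proof* Expanding $\|Tv-p\|^2\le\|v-p\|^2$ gives $\langle\nu(v),v-p\rangle\ge\frac12\|v-Tv\|$, which proves (i). For (ii), take $p=p_0+r\nu(v)$. In case (iii), the affine function in (i) is bounded below on $F$, so $\nu(v)$ is normal to $F$, and (i) determines its sign. □

**Lemma 2.2** ([17, Lemmas 3.2 and 3.3]) *For any $w_n\in H$, the step size in (2) is well defined and $\min\{\gamma,\mu l/L\}\le\tau_n\le\gamma$. For all $p\in S$, the point $z_n$ in (3) satisfies*
$$\|z_n-p\|^2\le\|w_n-p\|^2-(1-\mu)\big(\|w_n-y_n\|^2+\|y_n-z_n\|^2\big).$$

In [17, Lemma 3.3] the point $z_n$ is written $x_{n+1}$.

**Lemma 2.3** ([1]) *Let $\varphi_n,\epsilon_n\ge0$, $\sum\epsilon_n<\infty$ and $0\le\theta_n\le\theta<1$. If $\varphi_{n+1}\le\varphi_n+\theta_n(\varphi_n-\varphi_{n-1})+\epsilon_n$ for all $n\geq 1$, then $\{\varphi_n\}$ converges.*

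**Lemma 2.4** (Opial; see [2]) *Let $\emptyset\ne\Omega\subset H$. If $\lim\|x_n-p\|$ exists for every $p\in\Omega$ and all weak cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

**Lemma 2.5** *Let $G$ be a nonempty closed convex set that has empty interior and lies in no closed hyperplane. If $Z$ is compact, then $G+Z$ is closed and has empty interior.*

*Proof* Closedness is clear. Assume $0\in G$, so that the span of $G$ is dense, and suppose that $B(x,2\rho)\subset G+Z$ with $\rho>0$. Cover $Z$ by finitely many balls of radius $\rho$ with centers $t(a_j-b_j)$, where $t>0$ and $a_j,b_j\in G$, $j=1,\dots,m$.

With $b=t\sum_jb_j$, each center lies in $tmG-b$. Hence $B(x,2\rho)\subset G'+B(0,\rho)$, where $G'=(1+tm)G-b$. Comparing support functions gives $B(x,\rho)\subset G'$. This is impossible because $G'$ has empty interior. □

## 3 Main results

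In this section $T:H\to H$ is quasi-nonexpansive and $\Omega\ne\emptyset$. No other property of $T$ is assumed unless it is stated.

First, we describe the line search on $T$. It increases the trial step rather than decreasing it.

---

**Procedure** $\mathrm{Search}(z,g,\delta)$, for $z,g\in H$ and $\delta>0$

A number $s>0$ is *accepted* if $v=z-sg$ satisfies $Tv\ne v$ and $\langle\nu(v),g\rangle\ge1$. Test $s=\delta,2\delta,4\delta,\dots$ and let $\bar s=2^j\delta$ be the first value that is not accepted. Return the pair $(u,\bar v)$, where $\bar v=z-\bar sg$ and
$$u=z\ \text{ if } j=0,\qquad u=z-\tfrac{\bar s}2\,\nu\big(z-\tfrac{\bar s}2g\big)\ \text{ if } j\ge1.$$

---

**Lemma 3.1** *The procedure stops after at most $1+\|u-z\|^2/\delta^2$ evaluations of $T$. Moreover, $\bar s=\max\{\delta,2\|u-z\|\}$ and $\|u-p\|\le\|z-p\|$ for all $p\in F$.*

*Proof* Let $s$ be accepted, $v=z-sg$ and $p\in F$. By Lemma 2.1(i),
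$$\langle\nu(v),z-p\rangle=\langle\nu(v),v-p\rangle+s\langle\nu(v),g\rangle\ge s.$$
Thus $s\le\|z-p\|$, so the procedure stops. We also get $\|z-s\nu(v)-p\|^2\le\|z-p\|^2-s^2$. There are $j+1$ evaluations, and for $j\ge1$ we have $\|u-z\|=2^{j-1}\delta$ and $j\le4^{j-1}$. □

The algorithms search in two directions. One is the direction supplied by $T$. The other points toward an auxiliary point $c_n$, which serves as a guess for an interior point of $F$.

---

**Algorithm 1**

**Initialization:** Choose $\gamma,\delta>0$, $l,\mu\in(0,1)$, positive numbers $\rho_1,\rho_2,\dots$ and $x_0,x_1,c_1\in H$. Put $k_1=1$ and $\delta_n=\delta/\sqrt n$.

**Step 1.** Compute $w_n,y_n,z_n$ by (2) and (3).

**Step 2.** If $Tz_n=z_n$, put $u_n=z_n$. Otherwise compute
$$(u_n',v_n')=\mathrm{Search}\big(z_n,\nu(z_n),\delta_n\big),\qquad (u_n'',v_n'')=\mathrm{Search}\Big(z_n,\frac{z_n-c_n}{\rho_{k_n}},\delta_n\Big),$$
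and let $u_n$ be the first of $Tz_n,u_n',u_n''$ that is farthest from $z_n$.

**Step 3.** If $Tz_n\ne z_n$, $Tv_n''\ne v_n''$ and $\langle\nu(v_n''),v_n''-c_n\rangle\le\rho_{k_n}$, make a *correction*:
$$c_{n+1}=c_n-\rho_{k_n}\nu(v_n''),\qquad k_{n+1}=k_n+1.$$
Otherwise put $c_{n+1}=c_n$ and $k_{n+1}=k_n$.

**Step 4.** Compute $x_{n+1}=(1-\beta_n)w_n+\beta_nu_n$, and return to Step 1 with $n+1$ in place of $n$.

---

**Algorithm 2** is the same, except that Step 4 computes $x_{n+1}=(1-\beta_n)x_n+\beta_nu_n$.

---

We always impose the parameter conditions of [17].

- For Algorithm 1: $\{\alpha_n\}$ is nondecreasing, $0\le\alpha_n\le\alpha\le\frac14$ and $0<\beta\le\beta_n\le\frac12$.
- For Algorithm 2: $\{\alpha_n\}$ and $\{\beta_n\}$ are nondecreasing, $0\le\alpha_n\le\alpha<\frac13$ and $0<\beta\le\beta_n\le\frac34$.

Put
$$\Delta_n=\|w_n-y_n\|+\|y_n-z_n\|+\|u_n-z_n\|.$$
The next lemma is the energy estimate of [1, 17], with the constants tracked.

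**Lemma 3.2** *Let $p\in\Omega$ and $E_0=\|x_0-p\|^2+\|x_1-p\|^2$. For either algorithm, $\lim\|x_n-p\|$ exists, $\|z_n-p\|\le3\sqrt{E_0}$, and*
$$\sum_{n\ge1}\big(\|x_{n+1}-x_n\|^2+\Delta_n^2\big)\le K_0E_0,$$
*where $K_0$ depends only on $\alpha,\beta,\mu$.*

*Proof* Write $\varphi_n=\|x_n-p\|^2$, $d_n=\|x_n-x_{n-1}\|$ and $Q_n=(1-\mu)(\|w_n-y_n\|^2+\|y_n-z_n\|^2)$. Lemmas 2.2 and 3.1 give
$$\|u_n-p\|^2\le\|z_n-p\|^2\le\|w_n-p\|^2-Q_n.$$
We also have
$$\|w_n-p\|^2=\varphi_n+\alpha_n(\varphi_n-\varphi_{n-1})+\alpha_n(1+\alpha_n)d_n^2.$$
For Algorithm 1, since $(1-\beta_n)/\beta_n\ge1$,
$$\varphi_{n+1}\le\|w_n-p\|^2-\beta Q_n-\|x_{n+1}-w_n\|^2,$$
and $\|x_{n+1}-w_n\|^2\ge(1-\alpha_n)d_{n+1}^2+(\alpha_n^2-\alpha_n)d_n^2$. For Algorithm 2,
$$\varphi_{n+1}\le(1-\beta_n)\varphi_n+\beta_n\|w_n-p\|^2-\beta Q_n-\tfrac{1-\beta_n}{\beta_n}d_{n+1}^2.$$
In both cases we obtain
$$\varphi_{n+1}\le\varphi_n+\theta_n(\varphi_n-\varphi_{n-1})+ad_n^2-bd_{n+1}^2-\beta Q_n,\tag{5}$$
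where $(\theta_n,a,b)=(\alpha_n,\frac12,\frac34)$ for Algorithm 1 and $(\theta_n,a,b)=(\alpha_n\beta_n,\frac34\alpha(1+\alpha),\frac13)$ for Algorithm 2. The sequence $\{\theta_n\}$ is nondecreasing in $[0,\frac14]$, and $a<b$, $a\le\frac12$.

Let $\Gamma_n=\varphi_n-\theta_n\varphi_{n-1}+ad_n^2$. By (5),
$$\Gamma_{n+1}\le\Gamma_n-(b-a)d_{n+1}^2-\beta Q_n.$$
Since $\Gamma_1\le2E_0$, we get $\varphi_n\le2E_0+\frac14\varphi_{n-1}$, and so $\varphi_n\le3E_0$ by induction. Hence $\Gamma_n\ge-E_0$ and
$$\sum_{n\ge1}\big((b-a)d_{n+1}^2+\beta Q_n\big)\le3E_0.$$
Step 4 gives $\|u_n-w_n\|\le(d_{n+1}+d_n)/\beta$, and $d_1^2\le2E_0$. The asserted bound on the sum follows. Next, $\|z_n-p\|\le\|w_n-p\|\le\frac53\sqrt{3E_0}\le3\sqrt{E_0}$. Finally, $\{\varphi_n\}$ converges by (5) and Lemma 2.3. □

The following lemma takes the place of demiclosedness. It bounds the distance to $F$ by the length of the step actually taken.

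**Lemma 3.3** *Put $\sigma_n=\max\{\delta_n,2\|u_n-z_n\|\}$ and $\rho=\rho_{k_n}$.*

(i) *If $F$ is a closed hyperplane, then $\operatorname{dist}(z_n,F)\le\sigma_n$.*

(ii) *If no correction is made at iteration $n$, then*
$$\operatorname{dist}(z_n,F)\le\frac{\sigma_n}{\rho}\max\{\|z_n-c_n\|,\operatorname{dist}(z_n,F)\}.$$

(iii) *If $B(p_0,r)\subset F$ and a correction is made at iteration $n$, then*
$$\|c_{n+1}-p_0\|^2\le\|c_n-p_0\|^2-\rho(2r-3\rho).$$

*Proof* We may assume $z_n\notin F$. By Lemma 3.1 and the choice of $u_n$, both searches end with $\bar s\le\sigma_n$.

(i) By Lemma 2.1(iii), the first search accepts every $s<\operatorname{dist}(z_n,F)$.

(ii) We have $v_n''=z_n-t(z_n-c_n)$ with $t=\bar s/\rho\le\sigma_n/\rho$. The assertion is trivial if $t\ge1$, so let $t<1$. Suppose that $v_n''\notin F$. Since $\bar s$ was not accepted, $\langle\nu(v_n''),z_n-c_n\rangle<\rho$. Therefore
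$$\langle\nu(v_n''),v_n''-c_n\rangle=(1-t)\langle\nu(v_n''),z_n-c_n\rangle<\rho,$$
and a correction is made, contrary to the assumption. Thus $v_n''\in F$ and $\operatorname{dist}(z_n,F)\le t\|z_n-c_n\|$.

(iii) Lemma 2.1(ii) and the test in Step 3 give $\langle\nu(v_n''),c_n-p_0\rangle\ge r-\rho$. Now expand $\|c_n-\rho\nu(v_n'')-p_0\|^2$. □

**Theorem 3.1** *Let $\rho_k\to0$ and $\sum\rho_k=\infty$. Assume that at least one of the following holds:*

(a) *$Fix(T)$ has nonempty interior;*

(b) *$Fix(T)$ is a closed hyperplane;*

(c) *$I-T$ is demiclosed at zero.*

*Then the sequence $\{x_n\}$ generated by Algorithm 1 or Algorithm 2 converges weakly to a point of $Fix(T)\cap VI(C,A)$. In cases (a) and (b), $\operatorname{dist}(x_n,Fix(T))\to0$. The first $N$ iterations use at most $3N+o(N)$ evaluations of $T$.*

*Proof* By Lemma 3.2, $\{x_n\}$ is bounded, $x_n-w_n\to0$ and $\Delta_n\to0$. Hence $\sigma_n\to0$. Let $x_{n_j}\rightharpoonup q$. Then $w_{n_j},y_{n_j},z_{n_j}\rightharpoonup q$, and $q\in C$.

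For $x\in C$, monotonicity and the projection inequality for $y_n$ give
$$\langle Ax,x-w_n\rangle\ge\langle Aw_n,x-w_n\rangle\ge\langle Aw_n,y_n-w_n\rangle+\tau_n^{-1}\langle w_n-y_n,x-y_n\rangle.$$
The right side tends to zero because $\inf\tau_n>0$. Thus $\langle Ax,x-q\rangle\ge0$ for all $x\in C$. Replacing $x$ by $q+t(x-q)$, dividing by $t$ and letting $t\downarrow0$, we obtain $q\in S$.

In case (a), let $B(p_0,r)\subset F$ with $r>0$. The $k$th correction uses $\rho_k$, and $\sum\rho_k(2r-3\rho_k)=\infty$. By Lemma 3.3(iii), there are only finitely many corrections. Hence $c_n$ and $k_n$ are eventually constant, and Lemma 3.3(ii) gives $\operatorname{dist}(z_n,F)\to0$. In case (b), the same limit follows from Lemma 3.3(i). In both cases $\operatorname{dist}(x_n,F)\to0$, and $q\in F$ because the distance function is weakly lower semicontinuous.

In case (c), $\|z_n-Tz_n\|\le\|z_n-u_n\|\to0$, so again $q\in F$. Weak convergence now follows from Lemmas 2.4 and 3.2.

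By Lemma 3.1, the number of evaluations in the first $N$ iterations is at most
$$3N+\frac2{\delta^2}\sum_{n\le N}n\Delta_n^2.\tag{6}$$
The last sum is $o(N)$ since $\sum\Delta_n^2<\infty$. □

*Remark 3.1* The algorithms need not know which of (a)–(c) holds. They use neither $L$, nor an interior point of $F$, nor the radius of a ball in $F$. Case (c) shows that they retain the guarantee of [17].

Second, we determine the rate in case (a).

**Theorem 3.2** *Let $0<r\le R$. Suppose that $B(p_0,r)\subset F$, $p\in\Omega$, $\|p_0-x_1\|\le R$ and $\|p-x_1\|\le R$. Run either algorithm with $x_0=c_1=x_1$, $\delta=R$ and $\rho_k\equiv r/2$. There is a constant $K$, depending only on $\alpha,\beta,\mu$, such that for every $N\ge1$ the first $N$ iterations use at most $KN$ evaluations of $T$ and identify an index $n\le N$ with*
$$\operatorname{dist}(w_n,F)+\|w_n-P_C(w_n-\tau_nAw_n)\|\le K\frac{R^2}{r\sqrt N}.\tag{7}$$

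*Proof* Here $E_0\le2R^2$, so $\sum\Delta_n^2\le2K_0R^2$, and (6) is at most $(3+4K_0)N$. The left side of (7) is at most $\operatorname{dist}(z_n,F)+2\Delta_n$.

If $N<16R^2/r^2$, take $n=1$. By Lemma 3.2 the left side of (7) is at most a constant times $R$, and $R\le4R^2/(r\sqrt N)$.

Let $N\ge16R^2/r^2$. By Lemma 3.3(iii), each correction decreases $\|c_n-p_0\|^2$ by at least $r^2/4$. Hence $\|c_n-p_0\|\le R$ for all $n$, and there are at most $4R^2/r^2\le N/4$ corrections. At least $N/4$ indices in $(N/2,N]$ therefore have no correction. Let $n$ be one of them with the smallest $\Delta_n$. Then $\Delta_n^2\le8K_0R^2/N$ and $\delta_n\le\sqrt2R/\sqrt N$.

Both $\|z_n-c_n\|$ and $\operatorname{dist}(z_n,F)$ are at most $3\sqrt2R+2R+R\le8R$. Lemma 3.3(ii) gives
$$\operatorname{dist}(z_n,F)\le\frac{16R}{r}\max\{\delta_n,2\Delta_n\},$$
and (7) follows. □

To state lower bounds we need a general notion of algorithm.

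**Definition 3.1** A *method* is a deterministic rule which, for $n=1,2,\dots$, selects a point $v_n\in H$, receives $Tv_n$, and outputs a point $x_n\in H$. Each choice may be an arbitrary function of the values received so far. The rule may use complete knowledge of $A$ and $C$.

Algorithms 1 and 2 are methods in this sense if the latest iterate is output after each evaluation. When $A=0$, the second term in (7) equals $\operatorname{dist}(w_n,C)$. The next theorem therefore shows that (7) has the optimal order for $r\le R/4$ and $N\ge R^2/r^2$, and that nonexpansiveness of $T$ would not improve it.

**Theorem 3.3** *Let $H$ be infinite-dimensional, $\|e_0\|=1$, $A=0$, $C=e_0^\perp$, $0<r\le R/4$ and $N\ge1$. For every method there is a firmly nonexpansive mapping $T$ whose fixed point set $F$ contains a ball $B(p_0,r)$ and a point $p\in C$, with $\|p_0\|,\|p\|\le R$, and for which*
$$\operatorname{dist}(x_N,F)+\operatorname{dist}(x_N,C)\ge\frac1{46}\min\Big\{R,\frac{R^2}{r\sqrt N}\Big\}.$$

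*Proof* Put
$$\eta=\frac R{4\sqrt{2N}},\qquad\lambda=\frac\eta{2N},\qquad\kappa=\frac{4r}R\le1.$$
We shall choose $e_1,\dots,e_{2N}$ so that $e_0,\dots,e_{2N}$ are orthonormal. Define
$$\psi_i(x)=\langle x,e_i-\kappa e_0\rangle+2\eta-i\lambda,\qquad f_k=\max\{0,\psi_1,\dots,\psi_k\}.$$
When the method selects $v_k$, $k\le N$, choose $e_k$ orthogonal to $v_1,\dots,v_k$ and answer $a_k=\operatorname{prox}_{\lambda f_k}v_k$. After the output $x_N$, choose $e_{N+1},\dots,e_{2N}$ orthogonal to $v_1,\dots,v_N$ and $x_N$.

Let $f=f_{2N}$ and $T=\operatorname{prox}_{\lambda f}$. This mapping is firmly nonexpansive and $F=\arg\min f$. The point $p=-2\eta\sum_{i=1}^{2N}e_i$ lies in $C$, has norm $R/2$, and satisfies $\psi_i(p)\le0$ for all $i$. Thus $F=\{x:\psi_i(x)\le0\ \forall i\}$. For $p_0=p+\frac R2e_0$ we have $\psi_i(p_0)\le-2r$. Each $\psi_i$ is $\sqrt2$-Lipschitz, so $B(p_0,r)\subset F$.

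We check that $Tv_k=a_k$. The vector $(v_k-a_k)/\lambda$ is a convex combination of $0$ and the vectors $e_i-\kappa e_0$, $1\le i\le k$. Hence $\langle a_k,e_k\rangle\ge-\lambda$ and $\langle a_k,e_i\rangle=0$ for $i>k$. It follows that $\psi_i(a_k)\le\psi_k(a_k)$ for $i>k$, so $f(a_k)=f_k(a_k)$. Since $f\ge f_k$, the point $a_k$ also minimizes $\lambda f+\frac12\|\cdot-v_k\|^2$.

Let $y=P_Fx_N$. If $\langle y,e_0\rangle\ge\eta/(2\kappa)$, then
$$\operatorname{dist}(x_N,F)+\operatorname{dist}(x_N,C)\ge\operatorname{dist}(y,C)\ge\frac{R^2}{32\sqrt2\,r\sqrt N}.$$
Otherwise $\psi_i(y)\le0$ gives $\langle y,e_i\rangle\le-\eta/2$ for $N<i\le2N$. In that case $\|x_N-y\|\ge\sqrt N\eta/2=R/(8\sqrt2)$. □

Third, we show that Theorem 3.1 cannot be extended to other shapes, even by a method that is designed for one shape and one variational inequality.

**Theorem 3.4** *Let $H$ be separable, let $S=VI(C,A)\ne\emptyset$, and let $F_0\subset H$ be nonempty, closed and convex. The following are equivalent.*

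(i) *There is a method whose outputs converge weakly to a point of $Fix(T)\cap S$ for every quasi-nonexpansive $T:H\to H$ such that $Fix(T)$ is congruent to $F_0$ and meets $S$.*

(ii) *$F_0$ has nonempty interior, or $F_0$ is a closed hyperplane, or $S$ is contained in a line.*

The proof uses the following lemma. It places a thin convex set so that a given method never evaluates $T$ on it.

**Lemma 3.4** *Let $H$ be separable and let $G$ be a closed convex set containing $0$. Let $E$ be a finite-dimensional subspace, $J_0:E\to H$ a linear isometry, and $h\in H\setminus E$. Assume that either*

(a) *$G=h^\perp$, $E\subset G$ and $J_0$ is the identity on $E$; or*

(b) *$G$ has empty interior and lies in no closed hyperplane.*

*Then for every method there are a surjective linear isometry $J:H\to H$ extending $J_0$, a number $s\in[0,1]$ and a sequence $\{x_n\}$ with the following property. Every nonempty closed convex set $F\subset sh+J^{-1}G$ is the fixed point set of a quasi-nonexpansive mapping for which the method outputs $\{x_n\}$.*

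*Proof* **Step 1.** We find a dense subspace $V$ and an isometric extension $J_0:E+\mathbb Rh\to V$ such that:

(P) for each $y\in V\setminus G$ there is $\xi\in V$ with $\langle\xi,y\rangle>\sup_{g\in G}\langle\xi,g\rangle$;

(Q) for each $y\in V$ there is at most one $t\in\mathbb R$ with $y-tJ_0h\in G$.

In case (a), take $V=H$ and $J_0h=h$.

In case (b), separability shows that $H\setminus G$ is a countable union of open half-spaces. Let $V_0$ be the linear span of their normals, of $J_0E$, and of a dense sequence in $H$. It is the union of an increasing sequence of compact sets $Z_m$. The set
$$M=\mathbb R_+G+V_0\subset\bigcup_m(mG+Z_m)$$
is meager by Lemma 2.5. Choose $\zeta\notin M\cup(-M)$. The set $M$ is a cone that contains $V_0$ and is invariant under translations by $V_0$. We may therefore assume that $\|\zeta\|=1$ and $\zeta\perp J_0E$. Put
$$V=V_0\oplus\mathbb R\zeta,\qquad J_0h=J_0P_Eh+\|h-P_Eh\|\,\zeta.$$
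Property (P) holds because $V_0$ contains the chosen normals. The choice of $\zeta$ gives $G\cap V\subset V_0$. Since $J_0h\notin V_0$, property (Q) follows.

**Step 2.** A linear isometry from a finite-dimensional subspace of $H$ into $V$ can be extended, within this class, so that its domain contains any given vector of $H$, or so that its range contains any given vector of $V$. Indeed, either $V=H$ is finite-dimensional, or both spaces are infinite-dimensional.

We run the method while maintaining such an isometry $J$, initially $J_0$, and a nondegenerate closed interval $I$, initially $[0,1]$. If the selected point $v_n$ has been selected before, we repeat the earlier answer.

Otherwise, extend $J$ to $v_n$. By (Q), there is $s_n\in I$ with $y=J(v_n-s_nh)\notin G$. By (P), there are a unit vector $\xi\in V$ and $\varepsilon_n>0$ such that
$$\langle\xi,y-g\rangle\ge2\varepsilon_n\qquad\forall g\in G.$$
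Extend $J$ so that $\xi=J\nu_n$ for some $\nu_n$, and answer $b_n=v_n-\varepsilon_n\nu_n$. Replace $I$ by a nondegenerate closed subinterval on which $|s-s_n|\,\|h\|\le\varepsilon_n$.

In every round we also add the $n$th terms of fixed dense sequences in $H$ and in $V$ to the domain and the range of $J$, respectively.

**Step 3.** The union of these isometries has dense domain and dense range, so it extends to a surjective isometry $J$ of $H$. Let $s$ belong to all the intervals. Consider a point $v_n$ selected for the first time, and let $p=sh+J^{-1}g$ with $g\in G$. Then
$$\langle\nu_n,v_n-p\rangle=\langle\xi,y-g\rangle+(s_n-s)\langle\nu_n,h\rangle\ge\varepsilon_n.$$
Thus $v_n\notin sh+J^{-1}G$ and $\|b_n-p\|\le\|v_n-p\|$.

Given $F$ as in the statement, put $Tv_n=b_n$ at the selected points and $T=P_F$ elsewhere. Then $Fix(T)=F$, the mapping $T$ is quasi-nonexpansive, and the run of the method is the one just constructed. □

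*Proof of Theorem 3.4* (ii)⇒(i). The first two cases follow from Theorem 3.1. Suppose that $S=\{o+te:t\in I\}$, where $e\ne0$ and $I$ is a closed interval containing $0$. The set $I^*=\{t\in I:o+te\in F\}$ is a nonempty closed interval.

An evaluation at $v=o+te\in S$ either finds a solution, or shows on which side of $t$ the set $I^*$ lies. Indeed, Lemma 2.1(i) gives $(t-t')\langle\nu(v),e\rangle>0$ for all $t'\in I^*$. Evaluate at $t=0$, and then at $P_I(\pm2^j)$, $j=0,1,\dots$, on the indicated side, until $I^*$ is hit or bracketed. Bisection then finds a point of $I^*$ or converges to one.

(i)⇒(ii). Suppose that (ii) fails, and fix a method. We construct copies of $F_0$ that all meet $S$, have no common point in $S$, and lie in the set $sh+J^{-1}G$ of Lemma 3.4. The method has the same outputs for all these copies, which contradicts (i). We are free to translate the origin.

**Case 1: $F_0$ lies in a closed hyperplane $\Pi$.** Since $S$ is convex and not contained in a line, we may assume that $sh+te\in S$ for all $s,t\in[0,1]$, where $h,e$ are nonzero and orthogonal. Put $G=h^\perp$.

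Choose $q\in\Pi\setminus F_0$. There is a surjective isometry that maps $\Pi$ onto $G$, $P_{F_0}q$ to $0$, and $q$ to a positive multiple of $e$. The image $F_1$ of $F_0$ contains $0$ and lies in $G\cap\{x:\langle x,e\rangle\le0\}$. Let $F_2$ be the reflection of $F_1$ in the hyperplane $\langle x,e\rangle=\frac12\|e\|^2$. Then $e\in F_2\subset G$ and $F_1\cap F_2=\emptyset$.

Apply Lemma 3.4(a) with $E=\mathbb Re$. The copies $sh+J^{-1}F_1$ and $sh+J^{-1}F_2$ are disjoint, and they contain the points $sh$ and $sh+e$ of $S$, respectively.

In the remaining cases $F_0$ lies in no closed hyperplane. Since its interior is empty, $H$ is infinite-dimensional.

**Case 2: $S=H$.** Assume $0\in F_0$. The recession cone of $F_0$ is a closed subset of $F_0$, so it is nowhere dense. Choose $e$ such that neither $e$ nor $-e$ belongs to it, and put $G=F_0+\mathbb Re$.

If $q_j+t_je$ converges with $q_j\in F_0$, then $\{t_j\}$ is bounded. Otherwise a subsequence of $q_j/|t_j|$ would converge to $e$ or $-e$, which would be a recession direction. Hence $G$ is closed. It is the union of the sets $F_0+[-m,m]e$, so its interior is empty by Lemma 2.5 and Baire's theorem.

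Apply Lemma 3.4(b) with $E=\{0\}$ and any $h\ne0$. The copies $sh+J^{-1}(F_0+te)$, $t\in\mathbb R$, have no common point, because $F_0$ contains no line parallel to $e$.

**Case 3: $S\ne H$.** Let $\mathcal B$ be the convex cone of all $\xi$ such that $\langle\xi,\cdot\rangle$ is bounded above on $F_0$. It contains two linearly independent vectors, since otherwise $F_0$ would be $H$, a half-space, a slab or a hyperplane. Let $\vartheta\in(0,\pi)$ be the angle between them, and put $\varepsilon=\sin(\vartheta/2)$. Then $\mathcal B$ contains pairs of vectors with any prescribed lengths and any prescribed angle in $[0,\vartheta]$.

We claim that, after a translation, there are a unit vector $w$ and points $q,q'\in S$ such that
$$0\in S,\qquad\langle w,x\rangle\le0\ \ \forall x\in S,\qquad\langle w,q\rangle>-\varepsilon\|q\|,\qquad q'\notin\operatorname{span}\{w,q\}.\tag{8}$$

If $S$ lies in a closed hyperplane, move the origin to a point of $S$. Let $w$ be a unit normal of that hyperplane, and let $q,q'\in S$ be linearly independent. Then (8) holds.

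Otherwise $S$ is infinite-dimensional, so $q'$ can be chosen once $w$ and $q$ are known. The projection $P_S$ is not locally constant on $H\setminus S$. If it were, then for $x\notin S$ and $o=P_Sx$ the nonempty set $P_S^{-1}(o)\setminus\{o\}$ would be open and closed in the connected set $H\setminus\{o\}$, and this would force $S=\{o\}$. Thus there are points $a_j\to a\notin S$ with $q_j:=P_Sa_j\ne P_Sa$.

Move the origin to $P_Sa$. Put $w=a/\|a\|$ and, for large $j$, $w_j=(a_j-q_j)/\|a_j-q_j\|$. Then $w_j\to w$ and $\langle w_j,q_j\rangle\ge0$. Hence $\langle w,q_j\rangle\ge-\|w-w_j\|\,\|q_j\|$, and $q=q_j$ satisfies (8) for large $j$. This proves the claim.

Now put
$$e=\frac q2,\qquad g_1=w-\varepsilon\frac e{\|e\|},\qquad g_2=w+\varepsilon\frac e{\|e\|},\qquad\eta=\langle g_2,e\rangle>0.$$
Let $h=tq'$, where $t\in(0,\frac12]$ is so small that $\|h\|<\eta/4$. By convexity, $sh\in S$ and $sh+e\in S$ for all $s\in[0,1]$.

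The angle between $g_1$ and $g_2$ is at most $\vartheta$. There is therefore a linear isometry $J_0$ on $E=\operatorname{span}\{g_1,g_2\}=\operatorname{span}\{w,e\}$ such that $\xi_i:=-J_0g_i\in\mathcal B$ for $i=1,2$. Choose $p_i\in F_0$ with
$$\langle\xi_i,p-p_i\rangle\le\eta/4\qquad\forall p\in F_0,$$
and define
$$F_1=F_0-p_1,\qquad F_2=F_0-p_2+J_0e,\qquad G=F_0+\operatorname{conv}\{-p_1,\ J_0e-p_2\}.$$
The convex set $G$ contains $F_1$, $F_2$ and $0$. By Lemma 2.5 it is closed and has empty interior. Since $h\notin E$, Lemma 3.4(b) applies.

The copies $sh+J^{-1}F_1$ and $sh+J^{-1}F_2$ contain the points $sh$ and $sh+e$ of $S$, respectively. If $x$ belongs to both copies, then
$$\langle g_1,x-sh\rangle\ge-\eta/4,\qquad\langle g_2,x-sh-e\rangle\ge-\eta/4.$$
Adding these inequalities gives $2\langle w,x-sh\rangle\ge\eta/2$. Hence $\langle w,x\rangle\ge\eta/4-\|h\|>0$, and $x\notin S$ by (8). This completes the proof. □

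*Remark 3.2* The mappings that defeat a method in this proof agree with the metric projection onto their fixed point set outside a countable set. Separability was used only in the implication (i)⇒(ii).

## 4 Examples

The following examples are analytical. They show that each part of Section 3 applies to problems not covered by [17].

*Example 1* Let $H=\mathbb R$, $A=0$ and $C=[0,\frac32]$. Extend the mapping of [17, Example 2] to $\mathbb R$ by
$$Tx=x\cos2\pi x\ \text{ for } x\in(1,\tfrac32],\qquad Tx=\tfrac x2\ \text{ otherwise}.$$
Then $T$ is quasi-nonexpansive and $\Omega=F=\{0\}$.

Take $\alpha_n=0$, $\beta_n=\frac12$ and $x_1=1.01$. Both iterations in (4) become $x_{n+1}=x_n\cos^2\pi x_n$ as long as $x_n\in(1,\frac32]$. For $t_n=x_n-1\in(0,0.01]$ we have
$$0<t_n-t_{n+1}=(1+t_n)\sin^2\pi t_n\le t_n/10.$$
Thus $t_n$ decreases and stays positive, and its limit must be $0$. The original algorithms therefore converge to $1\notin\Omega$. Since a point is a hyperplane of $\mathbb R$, Algorithms 1 and 2 converge to $0$ by Theorem 3.1(b).

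*Example 2* Let $H=\ell^2$ with orthonormal basis $e_0,e_1,\dots$, and let
$$f(x)=\langle x,e_0\rangle+\sum_{k\ge1}\langle x,e_k\rangle^{2k}.$$
This function is convex and continuously differentiable, and $\nabla f$ never vanishes. Its subgradient projector
$$Tx=x-\frac{\max\{f(x),0\}}{\|\nabla f(x)\|^2}\nabla f(x)$$
is quasi-nonexpansive, and $F=\{f\le0\}$ has the interior point $-e_0$.

For $v_k=e_0+e_k$ we have $\|v_k-Tv_k\|\le1/k$ and $v_k\rightharpoonup e_0\notin F$. Hence $I-T$ is not demiclosed at zero. Theorem 3.1(a) nevertheless applies to every monotone Lipschitz variational inequality with $\Omega\ne\emptyset$. This includes $A=0$ and $C=\{x:\langle x,e_0\rangle\ge0\}$, where $\Omega=\{0\}$ and $C$ does not meet the interior of $F$.

*Example 3* Let $A=0$ and let $C$ be a two-dimensional disc. If $H=\mathbb R^m$ with $m\geq 2$ and $F_0=\mathbb R^m_+$, Theorem 3.1 solves (1) for every quasi-nonexpansive $T$ whose fixed point set is congruent to $F_0$ and meets $C$. If $H=L^2([0,1])$ and $F_0$ is the cone of nonnegative functions, then $F_0$ has empty interior and is not a hyperplane. By Theorem 3.4, no method solves the corresponding problem, although $F_0-F_0=H$. The same negative conclusion holds when $H=\mathbb R^2$ and $F_0$ is a point.

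## 5 Conclusions

We have determined when knowledge of the shape of $Fix(T)$ can replace demiclosedness in problem (1). If $Fix(T)$ has an interior point or is a closed hyperplane, a line search on $T$ makes both inertial subgradient extragradient algorithms converge weakly for every quasi-nonexpansive mapping with $\Omega\neq\emptyset$. In separable spaces, no deterministic method handles any other shape unless $VI(C,A)$ lies in a line. When the radii $r$ and $R$ are known, the algorithms attain the rate $R^2/(r\sqrt N)$, which is optimal in infinite dimensions in the range stated before Theorem 3.3. Randomized methods, and the necessity part of the classification in nonseparable spaces, are not treated here.
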